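\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\sym}{\mathbb{S}^m}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Necessary and Sufficient Second-Order Sequential Optimality Conditions for Nonlinear Semidefinite Optimization}
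\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Yamakawa and Fukuda proved that every local minimizer of a nonlinear semidefinite optimization problem satisfies the second-order complementary approximate Karush-Kuhn-Tucker (CAKKT2) conditions, with no constraint qualification (CQ). We strengthen this theorem to a characterization of local minimality, still with no CQ and no convexity. At a local minimizer, the CAKKT2 multipliers can be chosen so that, after congruences tending to the identity, their Lagrangians exceed the optimal value along any prescribed sequence converging to the minimizer. Only feasible points with the optimal value are excepted. For a strict local minimizer, one CAKKT2 sequence serves all nearby points. The infimal bound on the multipliers equals the infimal exact penalty parameter. We deduce a CQ-free sequential condition on the whole critical cone, which under Robinson's CQ alone is equivalent to the no-gap second-order necessary condition. The characterization extends to all symmetric cones.
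\end{abstract}

\noindent\textbf{Mathematics Subject Classification:} 90C22; 90C30; 90C46

\section{Introduction}

This paper concerns local minimizers of the nonlinear semidefinite optimization problem
\begin{equation}\tag{NSDP}\label{NSDP}
\underset{x\in\R^n}{\text{minimize}}\quad f(x)\qquad\text{subject to}\quad h(x)=0,\quad G(x)\succeq0 .
\end{equation}
Here $\sym$ is the space of real symmetric matrices of order $m$, and the data $f\colon\R^n\to\R$, $h\colon\R^n\to\R^p$ and $G\colon\R^n\to\sym$ are of class $C^2$.

When no constraint qualification (CQ) holds, a local minimizer may have no Lagrange multiplier. It is nevertheless a limit of points that almost satisfy the Karush-Kuhn-Tucker (KKT) conditions. This observation leads to the approximate KKT (AKKT) and complementary AKKT (CAKKT) conditions, which were introduced for nonlinear programming (NLP) in~\cite{AHM,AMS} and carried over to NSDP in~\cite{AHV,AFHSS}.

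Their second-order versions, AKKT2 and CAKKT2, were developed for NLP in~\cite{AHRS,Haeser} and for second-order cones in~\cite{FO}. Building on~\cite{FHM}, Li, Yamakawa and Fukuda~\cite{LYF} defined them for NSDP. Their main theorem says that every local minimizer satisfies CAKKT2. They also showed that AKKT2 yields the weak second-order necessary condition (WSONC) under Robinson's CQ and the weak constant rank (WCR) property. Yamakawa~\cite{Yamakawa} then gave an implementable penalty method for these conditions.

For NLP, several refinements are available. The strong AKKT2 conditions of~\cite{FHS,LYFY} enlarge the set of directions on which curvature is tested, and the condition studied in~\cite{AHPSS,AHdRS} ties the multipliers to an augmented Lagrangian method. Stronger variants for NSDP and an extension to symmetric cones are listed as future work in~\cite{LYF}. None of the conditions just mentioned is sufficient for local minimality. In fact, CAKKT2 and strong AKKT2 can hold at a point from which $f$ decreases quadratically along a feasible ray (Example~\ref{ex:strict}).

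We show that the CAKKT2 sequences of a local minimizer are numerous enough to certify its minimality. Our results are the following.
\begin{itemize}
\item \textbf{Characterization without constraint qualifications:} A feasible point $\bar x$ is a local minimizer if and only if the following holds. For every sequence of test points $z^k\to\bar x$, there are a CAKKT2 sequence $\{(x^k,\mu^k,\Omega_k)\}$ and matrices $T_k\to I$ such that, for large $k$,
\[
f(z^k)-\inner{\mu^k}{h(z^k)}-\inner{T_k\Omega_kT_k^\top}{G(z^k)}>f(\bar x)
\]
unless $z^k$ is feasible and $f(z^k)=f(\bar x)$ (Theorem~\ref{thm:main}). The main theorem of~\cite{LYF} is the case $z^k=\bar x$. Strict local minimizers are characterized by a single sequence.
\item \textbf{Size of the multipliers:} The infimal bound that can be imposed on these multipliers is exactly the infimal exact penalty parameter.
\item \textbf{The whole critical cone:} Every local minimizer has a CAKKT2 sequence that also controls curvature in all critical directions. Under Robinson's CQ, and without WCR, this condition is equivalent to the basic second-order necessary condition (BSONC), and to minimality up to $o(\|x-\bar x\|^2)$ (Theorem~\ref{thm:basic}).
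\item \textbf{Sharpness:} The matrices $T_k$ cannot be removed, and neither can the normalization used on the critical cone (Examples~\ref{ex:companion} and~\ref{ex:normalization}).
\item \textbf{Symmetric cones:} The characterization, and in particular the necessity of CAKKT2, holds over every symmetric cone (Theorem~\ref{thm:symmetric}).
\end{itemize}

Sufficiency in the characterization is just weak duality, so the content lies in necessity. A test point may be infeasible and have $f(z^k)<f(\bar x)$. The multiplier must then make up this deficit, while also meeting stationarity, complementarity and curvature requirements whose errors are not scaled by its norm.

The closest earlier results that we know belong to the theory of abnormal extremal problems. Maxima of Lagrangians over exact multipliers, together with a constraint violation term, are used by Levitin, Milyutin and Osmolovskii~\cite{LMO} and by Ioffe~\cite{Ioffe}. Arutyunov~\cite{Aru98,Aru00} and Arutyunov and Pereira~\cite{AP} obtain, for each critical direction, a Fritz John multiplier whose Hessian has bounded index. From Arutyunov's work we borrow a device that goes back to Milyutin: the constraints are shifted by a variable multiple of their value at a test point. In Fritz John conditions the coefficient of $f$ may vanish, whereas here it equals one and the multipliers may diverge. The shift then threatens complementarity and the curvature estimate. We restore both by making an automorphism of the cone an additional variable of the penalty function. This also removes the need for generalized Hessians.

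Section~\ref{sec:prelim} fixes notation and proves two elementary lemmas, and Section~\ref{sec:existing} recalls the known conditions. The new conditions are defined and analyzed in Section~\ref{sec:new}. Section~\ref{sec:symmetric} treats symmetric cones, and Section~\ref{sec:conclusion} closes the paper.

\section{Preliminaries}\label{sec:prelim}

Vectors carry the Euclidean norm, and matrices and linear maps the Frobenius norm. We write $\B(x,r)$ for a closed ball, $\D$ for the derivative, $Y^\dagger$ for the Moore-Penrose inverse, and $X\circ Y\coloneqq(XY+YX)/2$ for the Jordan product. Put
\[
\E\coloneqq\R^p\times\sym,\qquad g\coloneqq(h,G),\qquad K\coloneqq\{0\}\times\sym_+,\qquad \F\coloneqq\{x: g(x)\in K\}.
\]
Multipliers $\lambda=(\mu,\Omega)$ lie in the dual cone $K^*=\R^p\times\sym_+$, and the Lagrangian is
\[
L(x,\lambda)\coloneqq f(x)-\inner{\lambda}{g(x)}.
\]

The next facts, up to and including Lemma~\ref{lm:penalty}, hold for any closed convex cone $K$ in a Euclidean space. For $c\in(0,\infty]$, let $\Lambda_c\coloneqq\{\lambda\in K^*:\|\lambda\|\le c\}$. Moreau's decomposition gives $\dist(y,K)=\max_{\lambda\in\Lambda_1}\inner{-\lambda}{y}$. Hence
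\begin{equation}\label{eq:weak}
L(z,\lambda)\le f(z)+\|\lambda\|\dist(g(z),K)\qquad\forall z\in\R^n,\ \forall\lambda\in K^*.
\end{equation}
For fixed $c$ and for $\rho>0$, we use the penalty term
\[
\pi_\rho(y)\coloneqq\max_{\lambda\in\Lambda_c}\Bigl\{-\inner{\lambda}{y}-\frac{\|\lambda\|^2}{2\rho}\Bigr\}.
\]
When $c=\infty$, this is the quadratic penalty $\frac\rho2\dist(y,K)^2$.

\begin{lemma}\label{lm:penalty}
The function $\pi_\rho$ has the following properties.
\begin{enumerate}[{\rm (i)}]
\item It is continuously differentiable, and $-\nabla\pi_\rho(y)\in\Lambda_c$.
\item It vanishes on $K$, and $\pi_\rho(y-b)\ge\pi_\rho(y)$ for all $b\in K$.
\item It is nondecreasing in $\rho$, with pointwise limit $\pi_\infty(y)\coloneqq c\dist(y,K)$, where $\infty\cdot0\coloneqq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Completing the square gives $\pi_\rho(y)=\frac\rho2\|y\|^2-\frac1{2\rho}\dist(-\rho y,\Lambda_c)^2$. Thus $\pi_\rho$ is of class $C^1$, and $-\nabla\pi_\rho(y)$ is the projection of $-\rho y$ onto $\Lambda_c$. Item (ii) holds because $0\in\Lambda_c$ and $\inner\lambda b\ge0$ for $\lambda\in K^*$ and $b\in K$. Monotonicity in $\rho$ is clear, and the limit is found by interchanging the suprema over $\rho$ and $\lambda$.
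\end{proof}

We return to~\eqref{NSDP}. Fix $\bar x\in\F$, and let $\bar G\coloneqq G(\bar x)$. Choose $\gamma,\nu>0$ such that, for $x\in\B(\bar x,\nu)$, the $\operatorname{rank}\bar G$ largest eigenvalues of $G(x)$ are at least $3\gamma$ and the others lie in $[-\gamma,\gamma]$. We call these eigenvalues \emph{large} and \emph{small}, respectively.

Let $P(x)$ be the orthogonal projector onto the span of the eigenvectors with small eigenvalues. Let $M(x)$ be obtained from $G(x)$ by inverting the large eigenvalues and replacing the small ones by zero. Both matrices result from applying a fixed continuous scalar function to $G(x)$, so they are continuous in $x$. They satisfy
\[
G(x)M(x)=M(x)G(x)=I-P(x),\qquad M(\bar x)=\bar G^\dagger .
\]
We write $\bar P\coloneqq P(\bar x)$.

\begin{lemma}\label{lm:lyapunov}
Let $x\in\B(\bar x,\nu)$, and let $H\in\sym$ satisfy $P(x)HP(x)=0$. Then there is $X\in\sym$ with $G(x)\circ X=H$, $P(x)XP(x)=0$ and $\|X\|\le\|H\|/\gamma$, such that
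\[
\bigl|\inner\Omega{X\circ H}-2\inner\Omega{HM(x)H}\bigr|\le\gamma^{-2}\,\|G(x)\Omega\|\,\|H\|^2\qquad\forall\Omega\in\sym.
\]
\end{lemma}

\begin{proof}
We drop the argument $x$ and work in an orthonormal eigenbasis of $G$, with eigenvalues $\ell_i$. If $\ell_i$ and $\ell_j$ are both small, then $H_{ij}=0$ and we set $X_{ij}\coloneqq0$. Otherwise $\ell_i+\ell_j\ge2\gamma$ and we set $X_{ij}\coloneqq2H_{ij}/(\ell_i+\ell_j)$. This gives the first three properties. Since $2H=GX+XG$ and $XP=(I-P)XP=GMXP$, we have
\begin{align*}
\inner\Omega{X\circ H}-2\inner\Omega{HMH}
&=\tr(\Omega XH)-\tr(\Omega GXMH)-\tr(\Omega X(I-P)H)\\
&=\tr\bigl(\Omega G\,(MXP-XM)H\bigr).
\end{align*}
The spectral norm of $M$ is at most $1/(3\gamma)$, and the estimate follows.
\end{proof}

Finally, comparing entries in an eigenbasis of $\Omega$ shows that
\begin{equation}\label{eq:jordan}
\|Y\circ\Omega\|\le\|Y\Omega\|\le2\|Y\circ\Omega\|\qquad\forall Y\in\sym,\ \forall\Omega\succeq0 .
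\end{equation}

\section{Existing optimality conditions}\label{sec:existing}

For $x\in\B(\bar x,\nu)$ and $\lambda=(\mu,\Omega)$, define
\begin{align*}
\Q(x,\lambda;d)&\coloneqq d^\top\nabla^2_{xx}L(x,\lambda)d+2\inner{\Omega}{\D G(x)[d]\,M(x)\,\D G(x)[d]},\\
S(x,\bar x)&\coloneqq\{d\in\R^n:\D h(x)d=0,\ P(x)\D G(x)[d]P(x)=0\}.
\end{align*}
The last term of $\Q$ is the modified sigma-term of~\cite{LYF}, which is the usual sigma-term when $x=\bar x$. The set $S(x,\bar x)$ is their perturbed critical subspace. The critical subspace is $S(\bar x)\coloneqq S(\bar x,\bar x)$, and the critical cone is
\[
C(\bar x)\coloneqq\{d\in\R^n:\nabla f(\bar x)^\top d\le0,\ \D h(\bar x)d=0,\ \bar P\,\D G(\bar x)[d]\,\bar P\succeq0\}.
\]
A \emph{Lagrange multiplier} is a $\lambda\in K^*$ with $\nabla_xL(\bar x,\lambda)=0$ and $\inner\Omega{\bar G}=0$. If one exists, then $\nabla f(\bar x)^\top d=0$ on $C(\bar x)$, so $C(\bar x)$ is the cone used in~\cite{LYF}.

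\begin{definition}
Let $\bar x\in\F$.
\begin{enumerate}[(i)]
\item \emph{BSONC} holds if each $d\in C(\bar x)$ admits a Lagrange multiplier $\lambda$ with $\Q(\bar x,\lambda;d)\ge0$.
\item \emph{WSONC} holds if some Lagrange multiplier $\lambda$ satisfies $\Q(\bar x,\lambda;\cdot)\ge0$ on $S(\bar x)$.
\item \emph{Robinson's CQ} holds if $\D h(\bar x)$ is surjective and $\bar G+\D G(\bar x)[e]\succ0$ for some $e\in\ker\D h(\bar x)$.
\item \emph{WCR} holds if $\dim S(x,\bar x)$ is constant for $x$ near $\bar x$.
\end{enumerate}
\end{definition}

It is convenient to state CAKKT2 through a residual. For $(x,\lambda)\in\B(\bar x,\nu)\times K^*$, let $\res(x,\lambda)$ be the least $\varepsilon\ge0$ such that
\begin{gather*}
\|x-\bar x\|\le\varepsilon,\qquad\|\nabla_xL(x,\lambda)\|\le\varepsilon,\qquad\|G(x)\circ\Omega\|\le\varepsilon,\\
\Q(x,\lambda;d)\ge-\varepsilon\|d\|^2\qquad\forall d\in S(x,\bar x).
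\end{gather*}

\begin{definition}[{\cite[Definition~4.2]{LYF}}]
A sequence $\{(x^k,\lambda^k)\}\subset\B(\bar x,\nu)\times K^*$ is a \emph{CAKKT2 sequence} for $\bar x\in\F$ if $\res(x^k,\lambda^k)\to0$. The point $\bar x$ satisfies CAKKT2 if it has such a sequence.
\end{definition}

The following is the result that we improve. Our proofs do not rely on it.

\begin{theorem}[{\cite[Theorems~4.6, 4.8 and~4.9]{LYF}}]\label{thm:LYF}
CAKKT{\rm2} holds at every local minimizer of~\eqref{NSDP}. Together with Robinson's CQ and WCR, it implies WSONC.
\end{theorem}

We also need the infimal exact penalty parameter
\[
c(\bar x)\coloneqq\inf\{c\in[0,\infty):\bar x\text{ is a local minimizer of }f+c\dist(g(\cdot),K)\text{ on }\R^n\},
\]
where $\inf\emptyset=\infty$. Since $f$ is locally Lipschitz, $c(\bar x)$ is finite at any local minimizer near which $\dist(x,\F)=O(\dist(g(x),K))$.

\section{Separating second-order sequential optimality conditions}\label{sec:new}

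We look for a strengthening of CAKKT2 that
\begin{enumerate}[(i)]
\item remains necessary in the absence of any CQ;
\item accepts no point other than a local minimizer;
\item yields a condition on derivatives that reaches the whole critical cone.
\end{enumerate}

Given multipliers $\lambda^k=(\mu^k,\Omega_k)\in K^*$, we call $\{\hat\lambda^k\}$ a \emph{companion} of $\{\lambda^k\}$ if
\[
\hat\lambda^k=(\mu^k,\hat\Omega_k),\qquad\hat\Omega_k=T_k\Omega_kT_k^\top,\qquad T_k\in\R^{m\times m},\quad T_k\to I .
\]
Then $\hat\lambda^k\in K^*$ and $\|\hat\lambda^k-\lambda^k\|\le o(1)\|\lambda^k\|$. Let
\[
\F_0\coloneqq\{x\in\F:f(x)=f(\bar x)\}.
\]

\begin{definition}\label{def:separating}
A point $\bar x\in\F$ satisfies the \emph{separating CAKKT2 conditions} if, for every sequence $z^k\to\bar x$ in $\R^n$, there are a CAKKT2 sequence $\{(x^k,\lambda^k)\}$ and a companion $\{\hat\lambda^k\}$ such that
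\[
L(z^k,\hat\lambda^k)>f(\bar x)\qquad\text{for all large $k$ with }z^k\notin\F_0 .
\]
\end{definition}

\noindent By~\eqref{eq:weak}, this inequality is impossible at points of $\F_0$, so the exception is unavoidable. The second condition involves no test points.

\begin{definition}\label{def:basic}
A point $\bar x\in\F$ satisfies the \emph{basic CAKKT2 conditions} if it has a CAKKT2 sequence $\{(x^k,\lambda^k)\}$ such that
\begin{equation}\label{eq:basic}
\limsup_{k\to\infty}\frac{\Q(x^k,\lambda^k;d)}{1+\|\lambda^k\|}\ge0\qquad\forall d\in C(\bar x).
\end{equation}
\end{definition}

The analysis rests on the next lemma. In it, $\E$ is any Euclidean space, $K\subset\E$ is any closed convex cone, and $g\colon\R^n\to\E$ is of class $C^2$. The objects $\F$, $\F_0$, $L$ and $c(\bar x)$ are defined by the same formulas as before.

\begin{lemma}\label{lm:key}
Let $\mathcal G$ be a closed subgroup of $GL(\E)$ with $\Gamma K=K$ for all $\Gamma\in\mathcal G$, and put $\mathfrak g\coloneqq\{A:e^{sA}\in\mathcal G\ \forall s\in\R\}$. Let $\bar x$ be a local minimizer of $f$ on $\F$. Suppose that $c=\infty$ or $c(\bar x)<c<\infty$, and let $z^k\to\bar x$.

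Then there are $x^k\to\bar x$, $\Gamma_k\in\mathcal G$ with $\Gamma_k\to I$, $\hat\lambda^k\in\Lambda_c$, and $\varepsilon_k\to0$ such that $\lambda^k\coloneqq\Gamma_k^*\hat\lambda^k$ lies in $K^*$ and the following hold for all large $k$.
\begin{enumerate}[{\rm (a)}]
\item $\|\nabla_xL(x^k,\lambda^k)\|\le\varepsilon_k$, and $|\inner{\lambda^k}{Ag(x^k)}|\le\varepsilon_k\|A\|$ for all $A\in\mathfrak g$.
\item If $d\in\R^n$ and $A\in\mathfrak g$ satisfy $\D g(x^k)[d]=Ag(x^k)$, then
\[
d^\top\nabla^2_{xx}L(x^k,\lambda^k)d+\inner{\lambda^k}{A^2g(x^k)}\ge-\varepsilon_k(\|d\|^2+\|A\|^2).
\]
\item If $z^k\notin\F_0$, then $L(z^k,\hat\lambda^k)>f(\bar x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $f(\bar x)=0$. Let $\pi_\rho$ be the penalty term for the given $c$.

\emph{Step 1: localization.} For $\delta\in(0,1)$, let
\[
N\coloneqq\B(\bar x,\delta)\times\{\Gamma\in\mathcal G:\|\Gamma-I\|\le\delta\}.
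\]
This set is compact, because every linear map within distance $\delta$ of $I$ is invertible. We claim that, for small $\delta$,
\begin{equation}\label{eq:local}
f(x)+\pi_\infty(\Gamma g(x))\ge0\quad\forall(x,\Gamma)\in N,\qquad\text{with equality only if }x\in\F_0 .
\end{equation}
If $c=\infty$, this follows from local minimality, since $\Gamma g(x)\in K$ exactly when $x\in\F$. If $c<\infty$, take $c_0\in(c(\bar x),c)$. Choose $\delta$ such that $(1-\delta)c>c_0$ and $f+c_0\dist(g(\cdot),K)\ge0$ on $\B(\bar x,\delta)$. We have
\[
\dist(\Gamma y,K)=\dist(\Gamma y,\Gamma K)\ge(1-\delta)\dist(y,K).
\]
So the left side of~\eqref{eq:local} is at least $((1-\delta)c-c_0)\dist(g(x),K)$, and it equals $f(x)$ when $x\in\F$. This proves the claim. From now on, $k$ is so large that $z^k\in\B(\bar x,\delta)$.

\emph{Step 2: the penalty function.} Put
\[
r_k(x,\Gamma)\coloneqq\tfrac14\|x-z^k\|^4+\tfrac14\|\Gamma-I\|^4 .
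\]
Suppose that $z^k\notin\F_0$. By~\eqref{eq:local}, the function $f(x)+r_k(x,\Gamma)+\pi_\infty(\Gamma g(x))$ is positive at every point of $N$. Hence the relatively open sets on which $f(x)+r_k(x,\Gamma)+\pi_\rho(\Gamma g(x))>0$ cover $N$, and they increase with $\rho$. By compactness, there are $\rho_k\ge k$ and $\eta_k\in(0,1/k)$ such that
\begin{equation}\label{eq:gap}
f(x)+r_k(x,\Gamma)+\pi_{\rho_k}(\Gamma g(x))>\eta_k\qquad\forall(x,\Gamma)\in N.
\end{equation}
If $z^k\in\F_0$, we simply set $\rho_k\coloneqq k$ and $\eta_k\coloneqq0$. In both cases, let $(x^k,\Gamma_k,\tau_k)$ minimize
\[
\Phi_k(x,\Gamma,\tau)\coloneqq f(x)-\tau\bigl(f(z^k)-\eta_k\bigr)+r_k(x,\Gamma)+\pi_{\rho_k}\bigl(\Gamma g(x)-\tau g(z^k)\bigr)
\]
over $N\times[0,1]$. Then
\begin{equation}\label{eq:value}
\Phi_k(x^k,\Gamma_k,\tau_k)\le\Phi_k(z^k,I,1)=\eta_k .
\end{equation}
Define
\[
\hat\lambda^k\coloneqq-\nabla\pi_{\rho_k}\bigl(\Gamma_kg(x^k)-\tau_kg(z^k)\bigr)\in\Lambda_c .
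\]
Since $\Gamma_kK=K$, we have $\lambda^k=\Gamma_k^*\hat\lambda^k\in K^*$.

\emph{Step 3: separation.} If $z^k\notin\F_0$, then~\eqref{eq:gap} and~\eqref{eq:value} exclude $\tau_k=0$. Thus $\tau$ can be decreased, and minimality gives
\[
0\ge\partial_\tau\Phi_k(x^k,\Gamma_k,\tau_k)=-f(z^k)+\eta_k+\inner{\hat\lambda^k}{g(z^k)} .
\]
Therefore $L(z^k,\hat\lambda^k)\ge\eta_k>0$, which is (c).

\emph{Step 4: convergence.} Let $(x',\Gamma',\tau')$ be a cluster point of $\{(x^k,\Gamma_k,\tau_k)\}$, and fix $\rho>0$. We have $\pi_{\rho_k}\ge\pi_\rho$ for large $k$, and both $f(z^k)$ and $\eta_k$ tend to zero. So~\eqref{eq:value} yields
\[
f(x')+\tfrac14\|x'-\bar x\|^4+\tfrac14\|\Gamma'-I\|^4+\pi_\rho\bigl(\Gamma'g(x')-\tau'g(\bar x)\bigr)\le0 .
\]
Since $\tau'g(\bar x)\in K$, the last term is at least $\pi_\rho(\Gamma'g(x'))$ by Lemma~\ref{lm:penalty}(ii). Letting $\rho\to\infty$ and using~\eqref{eq:local}, we find $x'=\bar x$ and $\Gamma'=I$. Hence $x^k\to\bar x$ and $\Gamma_k\to I$.

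\emph{Step 5: first- and second-order estimates.} Put
\[
\delta_k\coloneqq\max\{\|x^k-z^k\|,\|\Gamma_k-I\|\},\qquad\varepsilon_k\coloneqq14\delta_k^2 .
\]
Take $k$ so large that $\delta_k\le1$, $\|x^k-\bar x\|<\delta$ and $\|\Gamma_k-I\|<\delta$. For $d\in\R^n$ and $A\in\mathfrak g$, the curve $(x^k+sd,\Gamma_ke^{-sA})$ stays in $N$ for small $|s|$. Thus
\[
\phi(s)\coloneqq\Phi_k(x^k+sd,\Gamma_ke^{-sA},\tau_k)
\]
has a local minimum at $s=0$.

Let $r(s)\coloneqq r_k(x^k+sd,\Gamma_ke^{-sA})$. For a smooth curve $u(s)$, the first two derivatives of $\frac14\|u\|^4$ are bounded in absolute value by $\|u\|^3\|u'\|$ and $3\|u\|^2\|u'\|^2+\|u\|^3\|u''\|$, respectively. Also $\|\Gamma_kA\|\le2\|A\|$ and $\|\Gamma_kA^2\|\le2\|A\|^2$. Consequently,
\begin{equation}\label{eq:reg}
|r'(0)|\le\varepsilon_k(\|d\|+\|A\|),\qquad r''(0)\le\varepsilon_k(\|d\|^2+\|A\|^2).
\end{equation}
With $g$ and its derivatives on the right evaluated at $x^k$, we have
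\begin{equation}\label{eq:curve}
e^{-sA}g(x^k+sd)=g+s\bigl(\D g[d]-Ag\bigr)+\frac{s^2}2\bigl(\D^2g[d,d]-2A\,\D g[d]+A^2g\bigr)+o(s^2).
\end{equation}
It follows that
\[
0=\phi'(0)=\nabla_xL(x^k,\lambda^k)^\top d+\inner{\lambda^k}{Ag(x^k)}+r'(0).
\]
Taking first $A=0$ and then $d=0$, we obtain (a) from~\eqref{eq:reg}.

Now suppose that $\D g[d]=Ag$. By~\eqref{eq:curve}, the argument of $\pi_{\rho_k}$ changes along the curve by
\[
\frac{s^2}2\,\Gamma_k\bigl(\D^2g[d,d]-A^2g\bigr)+o(s^2).
\]
There is no term of order $s$, so one derivative of $\pi_{\rho_k}$ is enough to conclude that
\[
0\le\phi(s)-\phi(0)=\frac{s^2}2\Bigl(d^\top\nabla^2_{xx}L(x^k,\lambda^k)d+\inner{\lambda^k}{A^2g(x^k)}+r''(0)\Bigr)+o(s^2).
\]
Together with~\eqref{eq:reg}, this proves (b).
\end{proof}

\subsection{Validity of the separating conditions}

We can now prove the main result. Its only assumption is that the data are of class $C^2$.

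\begin{theorem}\label{thm:main}
Let $\bar x$ be a feasible point of~\eqref{NSDP}.
\begin{enumerate}[{\rm (i)}]
\item The point $\bar x$ is a local minimizer if and only if it satisfies the separating CAKKT{\rm2} conditions.
\item The point $\bar x$ is a strict local minimizer if and only if there are one CAKKT{\rm2} sequence $\{(x^k,\lambda^k)\}$, a companion $\{\hat\lambda^k\}$ and a radius $r>0$ such that
\[
\sup_kL(z,\hat\lambda^k)>f(\bar x)\qquad\forall z\in\B(\bar x,r)\setminus\{\bar x\}.
\]
\item The number $c(\bar x)$ is the infimum of all $c\in[0,\infty)$ such that Definition~{\rm\ref{def:separating}} holds with the added requirement $\limsup_k\|\lambda^k\|\le c$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $\bar x$ is not a local minimizer, there are feasible points $z^k\to\bar x$ with $f(z^k)<f(\bar x)$. They lie outside $\F_0$, and~\eqref{eq:weak} gives $L(z^k,\lambda)<f(\bar x)$ for every $\lambda\in K^*$. So the separating conditions fail.

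Conversely, let $\bar x$ be a local minimizer and let $z^k\to\bar x$. For $R\in\R^{m\times m}$, define $\Gamma_R(y,Y)\coloneqq(y,RYR^\top)$. Let $\mathcal G$ be the group of all $\Gamma_R$ with $R$ invertible. Its elements map $K$ onto $K$.

If $\Gamma_{R_k}\to\Gamma$, then $R_kR_k^\top$ converges. Hence $\{R_k\}$ is bounded, and $\Gamma=\Gamma_R$ for each cluster point $R$. If $\Gamma$ is invertible, so is $R$, which shows that $\mathcal G$ is closed in $GL(\E)$. If $\Gamma=I$, then $Ruu^\top R^\top=uu^\top$ for all $u$. This means $Ru=\pm u$ for all $u$, and so $R=\pm I$.

Apply Lemma~\ref{lm:key} with this group and $c=\infty$, and write $\Gamma_k=\Gamma_{R_k}$. After changes of sign, $R_k\to I$. The identity $\lambda^k=\Gamma_k^*\hat\lambda^k$ says that the two multipliers share the component $\mu^k$ and that $\Omega_k=R_k^\top\hat\Omega_kR_k$. Thus $\{\hat\lambda^k\}$ is a companion, with $T_k=R_k^{-\top}$. In view of item (c) of the lemma, it remains to show that $\res(x^k,\lambda^k)\to0$.

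For $B\in\R^{m\times m}$, let
\[
A_B(y,Y)\coloneqq\bigl(0,\tfrac12(BY+YB^\top)\bigr).
\]
Then $e^{sA_B}=\Gamma_{\exp(sB/2)}$, so $A_B\in\mathfrak g$. Moreover, $\|A_B\|\le\kappa\|B\|$ for a constant $\kappa$ that depends only on $m$. Since $\inner{\lambda^k}{A_Bg(x^k)}=\tr(G(x^k)\Omega_kB)$, item (a) with $B=\Omega_kG(x^k)$ gives
\[
\|G(x^k)\Omega_k\|\le\kappa\varepsilon_k .
\]
Hence $G(x^k)\circ\Omega_k\to0$. Item (a) also gives $\nabla_xL(x^k,\lambda^k)\to0$.

Finally, let $d\in S(x^k,\bar x)$ and $H\coloneqq\D G(x^k)[d]$, and take $X$ from Lemma~\ref{lm:lyapunov}. Then
\[
A_Xg(x^k)=(0,H)=\D g(x^k)[d],\qquad A_X^2g(x^k)=(0,X\circ H).
\]
Item (b) and Lemma~\ref{lm:lyapunov} yield
\[
\Q(x^k,\lambda^k;d)\ge-\varepsilon_k\bigl(\|d\|^2+(\kappa^2+\kappa)\gamma^{-2}\|H\|^2\bigr).
\]
As $\{\D G(x^k)\}$ is bounded, we conclude that $\res(x^k,\lambda^k)\to0$.

(ii) Sufficiency follows from~\eqref{eq:weak}. Let $\bar x$ be a strict local minimizer. Say that a triple $(x,\lambda,T)\in\B(\bar x,\nu)\times K^*\times\R^{m\times m}$ \emph{separates} $z$ if
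\[
L\bigl(z,(\mu,T\Omega T^\top)\bigr)>f(\bar x),
\]
and call $\res(x,\lambda)+\|T-I\|$ its \emph{error}. Let $\omega(z)$ be the infimum of the errors of the triples that separate $z$. The point $\bar x$ is isolated in $\F_0$, so (i) implies that $\omega(z)\to0$ as $z\to\bar x$ with $z\ne\bar x$. In particular, $\omega$ is finite on $\B(\bar x,r)\setminus\{\bar x\}$ for some $r>0$.

For each $z$ in this set, choose a triple that separates $z$ and has error less than $\omega(z)+\|z-\bar x\|$. By continuity, it separates all points in a neighborhood of $z$. Each shell
\[
\{z:2^{-j-1}r\le\|z-\bar x\|\le2^{-j}r\},\qquad j=0,1,2,\dots,
\]
is compact, so it is covered by finitely many of the neighborhoods of its own points. List the corresponding triples, one shell after another. Their errors tend to zero, so they form a CAKKT2 sequence with a companion. Every point of $\B(\bar x,r)\setminus\{\bar x\}$ is separated by one of them.

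(iii) Note that $\limsup_k\|\lambda^k\|=\limsup_k\|\hat\lambda^k\|$ for any companion. If $c(\bar x)<c<\infty$, then $\bar x$ is a local minimizer. The proof of (i), with this $c$ in Lemma~\ref{lm:key}, gives sequences with $\limsup_k\|\lambda^k\|\le c$.

Conversely, suppose that Definition~\ref{def:separating} holds with the bound $c$, and that $c<c'<c(\bar x)$. Then there are $z^k\to\bar x$ with
\[
f(z^k)+c'\dist(g(z^k),K)<f(\bar x).
\]
These points lie outside $\F_0$. The corresponding companion satisfies $\|\hat\lambda^k\|\le c'$ for large $k$, so~\eqref{eq:weak} gives $L(z^k,\hat\lambda^k)<f(\bar x)$, a contradiction. Hence $c(\bar x)\le c$.
\end{proof}

\begin{remark}
The NLP versions of CAKKT~\cite{AMS,Haeser} also impose complementarity on the equality constraints. To obtain it, enlarge $\mathcal G$ by letting $GL(\R^p)$ act on the first component. Item (a) of Lemma~\ref{lm:key}, applied to the matrix $\mu^kh(x^k)^\top$, then gives $\|\mu^k\|\,\|h(x^k)\|\to0$. In this variant, the companion also multiplies $\mu^k$ by matrices that tend to the identity.
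\end{remark}

\subsection{Strength of the separating conditions}

Test points on a critical ray turn Theorem~\ref{thm:main} into a statement about derivatives. In the next theorem, the relation between (a) and (c) is classical~\cite[Sections~3.2, 3.3 and~5.3]{BS}; the new assertions are those involving (b).

\begin{theorem}\label{thm:basic}
For $\bar x\in\F$, consider the following statements:
\begin{enumerate}[{\rm (a)}]
\item $f(x)\ge f(\bar x)-o(\|x-\bar x\|^2)$ as $x\to\bar x$ in $\F$;
\item $\bar x$ satisfies the basic CAKKT{\rm2} conditions;
\item $\bar x$ satisfies BSONC.
\end{enumerate}
Then {\rm(c)}$\,\Rightarrow\,${\rm(a)}$\,\Rightarrow\,${\rm(b)} without any CQ. In particular, every local minimizer satisfies {\rm(b)}. Under Robinson's CQ, the three statements are equivalent.
\end{theorem}

\begin{proof}
(a)$\,\Rightarrow\,$(b). Fix $d\in C(\bar x)\cap\B(0,1)$ and $\varepsilon>0$. We first find a pair $(x,\lambda)$ with
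\begin{equation}\label{eq:onepair}
\res(x,\lambda)\le3\varepsilon,\qquad\Q(x,\lambda;d)\ge-3\varepsilon(1+\|\lambda\|).
\end{equation}
By (a), $\bar x$ is a strict local minimizer of $f_\varepsilon\coloneqq f+\varepsilon\|\cdot-\bar x\|^2$ on $\F$. Apply Theorem~\ref{thm:main}(i) to $f_\varepsilon$ with $z^k\coloneqq\bar x+t_kd$ and $t_k\coloneqq1/k$. This gives $\{(x^k,\lambda^k)\}$ and a companion. The symbols $\res$ and $\Q$ continue to refer to $f$, so $\limsup_k\res(x^k,\lambda^k)\le2\varepsilon$. If $d=0$, this already gives~\eqref{eq:onepair}.

Let $d\ne0$. Passing to a subsequence, we may assume that
\[
\frac{(1,\lambda^k)}{1+\|\lambda^k\|}\to(\alpha,\bar\lambda),\qquad\alpha\in[0,1],\quad\bar\lambda=(\bar\mu,\bar\Omega).
\]
The limit is the same with $\hat\lambda^k$ in the numerator. We have $\bar\Omega\succeq0$ and $\inner{\bar\Omega}{\bar G}=0$, so $\bar\Omega=\bar P\bar\Omega\bar P$.

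Put $H\coloneqq\D G(\bar x)[d]$ and $Z\coloneqq\bar PH\bar P\succeq0$. Lemma~\ref{lm:lyapunov} provides $X\in\sym$ with $\bar G\circ X=H-Z$. For $t\ge0$,
\[
Y(t)\coloneqq\bigl(I+\tfrac t2X\bigr)\bar G\bigl(I+\tfrac t2X\bigr)+tZ=\bar G+tH+\tfrac{t^2}4X\bar GX
\]
is positive semidefinite. The separation inequality therefore implies, for large $k$,
\[
0<f_\varepsilon(z^k)-f(\bar x)-\inner{\mu^k}{h(z^k)}-\inner{\hat\Omega_k}{G(z^k)-Y(t_k)} .
\]
Expand the data at $\bar x$, use $\nabla f(\bar x)^\top d\le0$ and $\D h(\bar x)d=0$, and divide by $\frac12t_k^2(1+\|\lambda^k\|)$. In the limit,
\begin{equation}\label{eq:limit}
\alpha\,d^\top\nabla^2f(\bar x)d-\inner{\bar\lambda}{\D^2g(\bar x)[d,d]}+\tfrac12\inner{\bar\Omega}{X\bar GX}\ge-2\varepsilon .
\end{equation}
From $\bar PX\bar G=2\bar P(H-Z)$, $\bar G=\bar G\bar G^\dagger\bar G$ and $Z\bar G^\dagger=0$, we get
\[
\bar PX\bar GX\bar P=4\bar PH\bar G^\dagger H\bar P .
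\]
The last term on the left of~\eqref{eq:limit} thus equals $2\inner{\bar\Omega}{H\bar G^\dagger H}$. By the continuity of $M$, the whole left side is the limit of $\Q(x^k,\lambda^k;d)/(1+\|\lambda^k\|)$. So $(x^k,\lambda^k)$ satisfies~\eqref{eq:onepair} for large $k$.

Now choose a sequence $\{d^j\}$ in $C(\bar x)\cap\B(0,1)$ that has every point of this set as a cluster point. For each $j$, take a pair satisfying~\eqref{eq:onepair} with $d=d^j$ and $\varepsilon=1/j$. These pairs form a CAKKT2 sequence. The quadratic forms $\Q(x,\lambda;\cdot)/(1+\|\lambda\|)$ are uniformly bounded for $x\in\B(\bar x,\nu)$. Hence~\eqref{eq:basic} holds at every cluster point of $\{d^j\}$, and by homogeneity on all of $C(\bar x)$.

(c)$\,\Rightarrow\,$(a). Suppose that (a) fails. Then there are $a>0$ and $x^j\in\F$ such that $0<t_j\coloneqq\|x^j-\bar x\|\to0$,
\[
f(x^j)\le f(\bar x)-at_j^2,\qquad (x^j-\bar x)/t_j\to d .
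\]
First-order expansions show that $d\in C(\bar x)$. Let $\lambda=(\mu,\Omega)$ be a Lagrange multiplier with $\Q(\bar x,\lambda;d)\ge0$. Put $\Delta_j\coloneqq G(x^j)-\bar G$ and $E_j\coloneqq I-\bar G^\dagger\Delta_j$. Since $\bar G\Omega=0$,
\[
0\le\inner\Omega{E_j^\top G(x^j)E_j}=\inner\Omega{G(x^j)}-\inner\Omega{\Delta_j\bar G^\dagger\Delta_j}+O(t_j^3).
\]
We obtain the contradiction
\[
f(x^j)-f(\bar x)=L(x^j,\lambda)-L(\bar x,\lambda)+\inner\Omega{G(x^j)}\ge\tfrac12t_j^2\,\Q(\bar x,\lambda;d)+o(t_j^2).
\]

(b)$\,\Rightarrow\,$(c) under Robinson's CQ. The multipliers $\lambda^k$ are bounded. Otherwise, a subsequence of $\lambda^k/\|\lambda^k\|$ converges to a nonzero $(\mu,\Omega)\in K^*$ with $\D g(\bar x)^*(\mu,\Omega)=0$ and $\inner\Omega{\bar G}=0$. For the vector $e$ in Robinson's CQ, this gives $\inner\Omega{\bar G+\D G(\bar x)[e]}=0$. Thus $\Omega=0$, and then $\mu=0$, which is impossible.

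Given $d\in C(\bar x)$, take a subsequence that realizes the upper limit in~\eqref{eq:basic} and along which $\lambda^k$ converges. Its limit $\bar\lambda$ is a Lagrange multiplier with $\Q(\bar x,\bar\lambda;d)\ge0$.
\end{proof}

Part (iii) of Theorem~\ref{thm:main} lets us pass to the limit without Robinson's CQ. The outcome is a counterpart of Arutyunov's index conditions~\cite{Aru98,AP}, with Lagrange multipliers of controlled norm in place of Fritz John multipliers.

\begin{corollary}\label{cor:index}
Let $\bar x\in\F$ and $c(\bar x)<\infty$. For every $d\in C(\bar x)$, there are a Lagrange multiplier $\bar\lambda$ with $\|\bar\lambda\|\le c(\bar x)$ and a subspace $W\subset S(\bar x)$ such that
\[
\dim W\ge\liminf_{x\to\bar x}\dim S(x,\bar x),\qquad\Q(\bar x,\bar\lambda;w)\ge0\quad\forall w\in W\cup\{d\}.
\]
In particular, BSONC holds, and under WCR so does WSONC.
\end{corollary}

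\begin{proof}
The infimal exact penalty parameter of $f_\varepsilon$ is at most $c(\bar x)$. By Theorem~\ref{thm:main}(iii), we may therefore add the requirement $\|\lambda\|\le c(\bar x)+\varepsilon$ to~\eqref{eq:onepair}. This produces a CAKKT2 sequence that satisfies~\eqref{eq:basic} and $\limsup_k\|\lambda^k\|\le c(\bar x)$.

Take a subsequence that realizes the upper limit for $d$. Refine it so that $\lambda^k\to\bar\lambda$, the spaces $S(x^k,\bar x)$ have equal dimension, and orthonormal bases of them converge. Let $W$ be the span of the limiting basis. The assertions follow by continuity.
\end{proof}

\subsection{Sharpness of the results}

The first example shows that even the basic conditions reject points that the known conditions accept.

\begin{example}\label{ex:strict}
Let $n=6$, $\bar x=0$, and
\[
f(x)=x_2-x_1^2-x_1x_2,\qquad h(x)=x_3^2+x_4^2-x_5^2-x_6^2,\qquad G(x)=\diag(x_1,x_2).
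\]
The points $te_1$ with $t\ge0$ are feasible, and $f(te_1)=-t^2$. Nevertheless, for $\rho\ge3$, the quadratic penalty function $f+\frac\rho2\dist(g(\cdot),K)^2$ has the local minimizer
\[
x(\rho)=-\frac{(1,\ \rho-2,\ 0,0,0,0)}{\rho^2-2\rho-1}.
\]
With $\mu=0$ and $\Omega=-\rho G(x(\rho))$, these points give a CAKKT2 sequence as $\rho\to\infty$. If the problem is read as an NLP, both inequality multipliers are positive. The enlarged sets of directions in~\cite{FHS,LYFY} then reduce to $S(x(\rho),0)$, so the strong AKKT2 conditions hold too. The Fritz John second-order condition also holds: give $f$ the coefficient zero, and take $\Omega=0$ and $\mu=\pm1$ according to the direction.

Now consider any CAKKT2 sequence. Stationarity and $\Omega_k\succeq0$ give $\Omega_k\to\diag(0,1)$. The space $S(x^k,0)$ contains nonzero vectors of both $\operatorname{span}\{e_3,e_4\}$ and $\operatorname{span}\{e_5,e_6\}$, which forces $\mu^k\to0$. Since $e_1\in C(0)$ and $\Q(x^k,\lambda^k;e_1)=-2$, condition~\eqref{eq:basic} fails. The same happens if $h$ is deleted, in which case Robinson's CQ and WCR hold.
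\end{example}

The second example shows that the companion in Theorem~\ref{thm:main}(i) cannot be replaced by the multipliers themselves.

\begin{example}\label{ex:companion}
Let $n=2$, with no equality constraint, and let
\[
f(x)=x_1,\qquad G(x)=\begin{bmatrix}1&x_2\\x_2&x_2^2-\|x\|^4\end{bmatrix}.
\]
Then $\F=\{0\}$. Take any CAKKT2 sequence, drop the index $k$, and write $\Omega=\left[\begin{smallmatrix}u&v\\v&w\end{smallmatrix}\right]$. By~\eqref{eq:jordan}, $(G(x)\Omega)_{12}=v+wx_2\to0$. Also
\[
\nabla_xL(x,\Omega)=\bigl(1,\,-2(v+wx_2)\bigr)+4w\|x\|^2x\to0 .
\]
Hence $w\to\infty$, $4w\|x\|^3\to1$ and $x_2=o(\|x\|)$. It follows that $v/w=o(w^{-1/3})$.

Take the test points $z=(-t,t)$ with $t=1/k$. Since $u\ge v^2/w$,
\[
L(z,\Omega)\le-t-w(t+v/w)^2+4wt^4 .
\]
Suppose that $L(z,\Omega)\ge0$ for infinitely many $k$. For these $k$ we have $4wt^3\ge1$, so that $v/w=o(t)$. We also have $(t+v/w)^2\le4t^4$, which is a contradiction. Thus $L(z^k,\Omega_k)<f(0)$ for all large $k$.
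\end{example}

The third example shows that the denominator in~\eqref{eq:basic} cannot be dropped.

\begin{example}\label{ex:normalization}
Let $n=2$, $G\equiv1$, and
\[
f(x)=-x_1^2,\qquad h(x)=(x_1^2+2x_2,\ x_1^3+6x_1x_2).
\]
Then $\F=\{0\}$, so the origin is a minimizer, and $e_1\in C(0)$. Since $\partial_1^2h=\partial_2h$, we have
\[
\Q(x,\lambda;e_1)=-2+\partial_2L(x,\lambda).
\]
This tends to $-2$ along every CAKKT2 sequence.
\end{example}

Figure~\ref{fig:relations} collects the implications of this section.

\begin{figure}[htbp]
\[
\begin{array}{ccccccc}
\text{local minimizer}&\Longleftrightarrow&\text{separating CAKKT2}&\Longrightarrow&\text{basic CAKKT2}&\Longrightarrow&\text{CAKKT2}\\[4pt]
&&&&\Big\Updownarrow\mathrlap{\ \text{\scriptsize under Robinson's CQ}}&&\\[4pt]
&&&&\text{BSONC}&&
\end{array}
\]
\caption{Implications given by Theorems~\ref{thm:main} and~\ref{thm:basic}}
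\label{fig:relations}
\end{figure}

\section{An extension to symmetric cones}\label{sec:symmetric}

Let $(\V,\circ)$ be a Euclidean Jordan algebra, with inner product satisfying $\inner{a\circ b}{y}=\inner b{a\circ y}$, and let $\V_+$ be its cone of squares. The map $J_a\colon y\mapsto a\circ y$ is self-adjoint. We use two standard facts~\cite[Chapters~II and~III]{FK}: the cone $\V_+$ is closed, convex and self-dual, and $e^{J_a}\V_+=\V_+$ for every $a\in\V$.

Consider~\eqref{NSDP} with $G\colon\R^n\to\V$ and the constraint $G(x)\in\V_+$. Given $\bar x\in\F$, choose $\beta>0$ smaller than every positive eigenvalue of $J_{G(\bar x)}$. For $x$ in a small ball $\B(\bar x,\nu)$, let $\V(x)$ be spanned by the eigenvectors of $J_{G(x)}$ with eigenvalues above $\beta$. Define
\[
S(x,\bar x)\coloneqq\{d:\D h(x)d=0,\ \D G(x)[d]\in\V(x)\}.
\]
For $d\in S(x,\bar x)$, let $X_d$ be the unique element of $\V(x)$ with $G(x)\circ X_d=\D G(x)[d]$, and put
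\[
\Q(x,\lambda;d)\coloneqq d^\top\nabla^2_{xx}L(x,\lambda)d+\inner\Omega{X_d\circ\D G(x)[d]} .
\]
The residual and CAKKT2 sequences are then defined as in Section~\ref{sec:existing}. A companion is a sequence $(\mu^k,\Theta_k\Omega_k)$, where the $\Theta_k$ are linear automorphisms of $\V_+$ that tend to the identity.

When $\V=\sym$ and $x$ is near $\bar x$, we have $\V(x)=\{H:P(x)HP(x)=0\}$. Lemma~\ref{lm:lyapunov} and~\eqref{eq:jordan} then show that this definition gives the same CAKKT2 sequences as before.

\begin{theorem}\label{thm:symmetric}
All three assertions of Theorem~{\rm\ref{thm:main}} hold over every symmetric cone $\V_+$. In particular, every local minimizer satisfies CAKKT{\rm2}.
\end{theorem}

\begin{proof}
Let $\bar x$ be a local minimizer and $z^k\to\bar x$. Apply Lemma~\ref{lm:key} to the closed group $\mathcal G=\{I\}\times\operatorname{Aut}(\V_+)$. By self-duality, $(\Gamma_k^*)^{-1}\in\mathcal G$, so $\{\hat\lambda^k\}$ is a companion of $\{\lambda^k\}$.

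The maps $A_a(y,Y)\coloneqq(0,a\circ Y)$ belong to $\mathfrak g$ and satisfy $\|A_a\|\le\kappa\|a\|$ for some constant $\kappa$. Since $\inner{\lambda^k}{A_ag(x^k)}=\inner{G(x^k)\circ\Omega_k}{a}$, item (a) gives $\|G(x^k)\circ\Omega_k\|\le\kappa\varepsilon_k$. For $d\in S(x^k,\bar x)$, item (b) applies with $A=A_{X_d}$ and gives
\[
\Q(x^k,\lambda^k;d)\ge-\varepsilon_k\bigl(\|d\|^2+\kappa^2\beta^{-2}\|\D G(x^k)[d]\|^2\bigr).
\]
Thus $\res(x^k,\lambda^k)\to0$. The rest of the proof of Theorem~\ref{thm:main} uses only this construction, inequality~\eqref{eq:weak}, continuity and compactness. It carries over with $\Theta\Omega$ in place of $T\Omega T^\top$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have strengthened the necessity of CAKKT2 to a characterization of local and strict local minimizers, for NSDP and for all symmetric cones, with no CQ. The infimal size of the multipliers is the infimal exact penalty parameter. For NSDP, the characterization yields a sequential condition on the whole critical cone that is equivalent to BSONC under Robinson's CQ.

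We make no algorithmic claim for the new conditions. Example~\ref{ex:strict} shows that local minimizers of the quadratic penalty function can converge to a point that violates them. A method that attains the basic CAKKT2 conditions must therefore do more than solve those subproblems locally, and its design remains open.

\begin{thebibliography}{99}
\small
\bibitem{AFHSS} R.~Andreani, E.~H. Fukuda, G.~Haeser, D.~O. Santos, L.~D. Secchin. On the use of Jordan algebras for improving global convergence of an augmented Lagrangian method in nonlinear semidefinite programming. \emph{Comput. Optim. Appl.} 79, 2021.
\bibitem{AHdRS} R.~Andreani, G.~Haeser, M.~da Rosa, T.~P. Silveira. Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming. arXiv:2612.11373, 2026.
\bibitem{AHM} R.~Andreani, G.~Haeser, J.~M. Mart\'inez. On sequential optimality conditions for smooth constrained optimization. \emph{Optimization} 60, 2011.
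\bibitem{AHPSS} R.~Andreani, G.~Haeser, R.~W. Prado, M.~L. Schuverdt, L.~D. Secchin. Global convergence of a second-order augmented Lagrangian method under an error bound condition. Optimization Online, 2024, revised 2025.
\bibitem{AHRS} R.~Andreani, G.~Haeser, A.~Ramos, P.~J.~S. Silva. A second-order sequential optimality condition associated to the convergence of optimization algorithms. \emph{IMA J. Numer. Anal.} 37, 2017.
\bibitem{AHV} R.~Andreani, G.~Haeser, D.~S. Viana. Optimality conditions and global convergence for nonlinear semidefinite programming. \emph{Math. Program.} 180, 2020.
\bibitem{AMS} R.~Andreani, J.~M. Mart\'inez, B.~F. Svaiter. A new sequential optimality condition for constrained optimization and algorithmic consequences. \emph{SIAM J. Optim.} 20, 2010.
\bibitem{Aru98} A.~V. Arutyunov. Second-order conditions in extremal problems. The abnormal points. \emph{Trans. Amer. Math. Soc.} 350, 1998.
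\bibitem{Aru00} A.~V. Arutyunov. \emph{Optimality Conditions: Abnormal and Degenerate Problems}. Kluwer, 2000.
\bibitem{AP} A.~V. Arutyunov, F.~L. Pereira. Second-order necessary optimality conditions for problems without a priori normality assumptions. \emph{Math. Oper. Res.} 31, 2006.
\bibitem{BS} J.~F. Bonnans, A.~Shapiro. \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.
\bibitem{FK} J.~Faraut, A.~Kor\'anyi. \emph{Analysis on Symmetric Cones}. Oxford University Press, 1994.
\bibitem{FHS} A.~Fischer, G.~Haeser, T.~P. Silveira. On achieving strong necessary second-order properties in nonlinear programming. \emph{Pac. J. Optim.} 20, 2024.
\bibitem{FHM} E.~H. Fukuda, G.~Haeser, L.~M. Mito. On the weak second-order optimality condition for nonlinear semidefinite and second-order cone programming. arXiv:2208.03076, 2022.
\bibitem{FO} E.~H. Fukuda, K.~Okabe. A second-order sequential optimality condition for nonlinear second-order cone programming problems. arXiv:2310.01971, 2023.
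\bibitem{Haeser} G.~Haeser. A second-order optimality condition with first- and second-order complementarity associated with global convergence of algorithms. \emph{Comput. Optim. Appl.} 70, 2018.
\bibitem{Ioffe} A.~D. Ioffe. Necessary and sufficient conditions for a local minimum. 2: Conditions of Levitin-Miljutin-Osmolovskii type. \emph{SIAM J. Control Optim.} 17, 1979.
\bibitem{LMO} E.~S. Levitin, A.~A. Milyutin, N.~P. Osmolovskii. Conditions of high order for a local minimum in problems with constraints. \emph{Russian Math. Surveys} 33, 1978.
\bibitem{LYF} H.~Li, Y.~Yamakawa, E.~H. Fukuda. Second-order sequential optimality conditions for nonlinear semidefinite optimization problems. arXiv:2507.21495, 2025 (revised version).
\bibitem{LYFY} H.~Li, Y.~Yamakawa, E.~H. Fukuda, N.~Yamashita. A strong second-order sequential optimality condition for nonlinear programming problems. arXiv:2503.01430, 2025.
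\bibitem{Yamakawa} Y.~Yamakawa. A twice continuously differentiable penalty function for nonlinear semidefinite programming problems and its application. arXiv:2509.19919, 2025.
\end{thebibliography}

\end{document}
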